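# Which background knowledge allows polynomial-time learning of logic programs?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In incremental learning of logic programs, the predicates learned so far serve as background knowledge for the next task. Krishna Rao showed that hierarchical programs are polynomial-time learnable when this knowledge has the polynomial dependency property. He observed that the function `merge` lacks the property, and left its case unresolved.

We characterize the background knowledge that allows polynomial-time learning. Provided that its functions can be solved efficiently, learning is possible if and only if, for every fixed $r$, only polynomially many terms can be reached from a given term while holding at most $r$ terms at a time. The characterization holds for finding consistent programs and for mistake-bounded prediction, and **it uses no complexity-theoretic assumption**. The condition is strictly weaker than polynomial dependency, and coincides with it when all decreasing functions are unary. In particular, `merge`, sorted insertion and list rotation each make polynomial-time learning impossible. For randomized PAC learning, the same characterization follows from a standard circuit lower bound, and learning with `merge` is possible exactly when BPP = EXP.

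## 1. Introduction

Since Shapiro's work on model inference [25], a basic question about learning logic programs has been how the cost of learning depends on what the learner already knows. In the incremental framework of Krishna Rao [18], known predicates are turned into functions, which may then appear in new clauses. For example, a learner who knows `app` (concatenation) and `merge` (merging of sorted lists) can express merge-sort as follows.

```
msort([ ], [ ]) ←
msort([X], [X]) ←
msort(app(A,B), merge(C,D)) ← msort(A,C), msort(B,D)
```

This is a *hierarchical* program. The main theorem of [18] concerns hierarchical programs with bounded numbers of clauses, argument places and variable occurrences. It says that a consistent program can be found in polynomial time if the background knowledge is *regular*. The essential part of regularity is that only polynomially many terms can be obtained from a given term by taking it apart with the known functions. This holds for `app`, but not for `merge`.

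The learning algorithm is an exhaustive search, so its failure for `merge` says nothing about other algorithms. We ask for which background knowledge *any* polynomial-time algorithm exists. Let $d_r(n)$ be the largest number of terms that can be obtained from one term of size at most $n$ while holding at most $r$ terms at a time. Our results, for background functions that can be solved efficiently, are as follows.

(1) Consistent programs can be found in polynomial time, for all values of the syntactic bounds, if and only if every $d_r$ is polynomially bounded (Theorem 2).

(2) The same condition is equivalent to polynomial-time mistake-bounded prediction with arbitrary hypotheses, and to logarithmic Vapnik–Chervonenkis dimension.

(3) A single background function, the size of a term, is universal. The condition holds if and only if every definable concept is already definable with this function.

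(4) The condition also characterizes randomized PAC learning, if E requires circuits of exponential size. This cannot be proved without separating BPP from EXP (Theorem 3).

Statements (1)–(3) are unconditional, and their "only if" parts hold for arbitrary background functions. The lower bounds rest on two ideas.

First, *any* large set of reachable terms can be used as memory, whatever its structure. A hash function supplied in the example turns these terms into names for the cells of a long computation. One fixed program can therefore simulate a learner that is much faster than exhaustive search.

Second, a learner that only has to output a consistent program need not evaluate that program, and may copy information from the sample into it. Simulation alone does not defeat such a learner. We use a symmetry argument to obtain two different targets, together with a fixed sample that leaves the learner no clause to spare. Its output is then confined to a finite set, and we can diagonalize against it.

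### 1.1. Related works

Miyano et al. [21] proved that hereditary programs are polynomial-time learnable. Yamamoto [30] added background functions, and Krishna Rao [17, 18] weakened the conditions on them. These papers give sufficient conditions. The known negative results for recursive programs, such as [7, 10], concern particular syntactic classes and rest on unproved assumptions. We know of no earlier necessary and sufficient condition on the background knowledge in this framework.

Several ingredients of our proofs are known. Givan and McAllester [11] showed that rules whose bodies mention only subterms of their heads capture polynomial time, and Lemma 6 is a variant of their result. The elements of a generated structure were used as memory by Tiuryn and Urzyczyn [27] in the study of program schemes. We use universal hashing [4] because our programs have neither negation nor a successor relation on these elements. Lemma 4 is in the spirit of Shinohara's finiteness arguments [26]. Using part of a sample to exhaust the resources of a hypothesis goes back to Pitt and Valiant [23]. Diagonalization against mistake-bounded learners appears in [16].

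Section 2 fixes the learning models, and Section 3 introduces the condition on background knowledge. Section 4 studies what hierarchical programs can compute. The characterization is proved in Section 5 and compared with earlier results in Section 6. Section 7 concludes.

## 2. Preliminaries

Let $\Gamma$ be a finite set of constructors containing $0$, $\mathtt s$, $[\,]$ and $[\cdot|\cdot]$. Outside clauses, *term* means ground constructor term. The size $|t|$ is the number of symbols in $t$. The *numeral* $\underline{i}$ is $\mathtt s^i(0)$. We use the constants $0$ and $[\,]$ as *bits*, and write $1$ for the second. A *bit string* is a list of bits. Logarithms are to base 2.

For a ground atom $A$, let $\langle A\rangle$ be the list of its arguments, and put $|A|=|\langle A\rangle|$. For fixed arity, this is within a constant factor of the size used in [18].

**Definition 1.** A *concept* is a set of ground atoms of a target predicate $c$. An *example* is such an atom labelled positive or negative. A *sample* is a finite sequence of examples, and its size is the total size of its atoms. A program $P$ is *consistent* with a set of examples if it derives all the positive ones and none of the negative ones.

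A *time bound* is a nondecreasing, time-constructible function $\tau$ with $\tau(n)\ge n$.

**Definition 2.** Let $\mathscr C$ be a class of programs.

(a) A *fitting algorithm* with time bound $\tau$ is a deterministic algorithm with the following property. Given a sample of size $n$ that is consistent with some program in $\mathscr C$, it outputs such a program within $\tau(n)$ steps. Nothing is required on other samples.

(b) A *predictor* with time bound $\tau$ is a deterministic algorithm that is told $n$ and then receives atoms of size at most $n$, one at a time. It guesses each label and is then told the correct one. For every target in $\mathscr C$, it makes at most $\tau(n)$ mistakes and uses at most $\tau(n)$ steps per atom.

(c) $\mathscr C$ is *PAC-learnable* [29] if a randomized algorithm does the following in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. From random examples of a target in $\mathscr C$, under any distribution on atoms of size at most $n$, it outputs a circuit whose error is at most $\varepsilon$ with probability at least $1-\delta$.

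(d) The *dimension* of $\mathscr C$ at $n$ is the largest number of atoms of size at most $n$ that programs in $\mathscr C$ label in all possible ways.

The learnability theorem of [18] is proved by giving a polynomial-time fitting algorithm. The dimension is at most the number of mistakes of any predictor [19]. Polynomial dimension, polynomial-time fitting and polynomial-time evaluation together imply PAC-learnability [3].

## 3. Background knowledge

In [18], background functions are presented by rewrite systems. Only the functions themselves matter here.

**Definition 3.** A *background knowledge* $\mathscr B$ is a finite set $\Delta_1\uplus\Delta_2$ of partial functions on terms, named by *defined symbols*. Whenever $f(t_1,\dots,t_a)=t$, we require that

- $|t|\ge\max_i|t_i|$ if $f\in\Delta_1$ (the *increasing* functions), and
- $|t|\le\max_i|t_i|$ if $f\in\Delta_2$ (the *decreasing* functions).

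It is *effective* if each $f\in\Delta_2$ is computable in polynomial time and, for each $f\in\Delta_1$, the solutions of $f(\bar x)=t$ can be listed in time polynomial in $|t|$ and their number.

**Definition 4.** Let $X$ and $Y$ be finite sets of terms. There is a *move* from $X$ to $Y$ in each of the following cases:

(1) $Y\subseteq X$;

(2) $Y\subseteq X\cup\{u_1,\dots,u_a\}$, where $f\in\Gamma\cup\Delta_1$ and the value of $f(u_1,\dots,u_a)$ is in $X$;

(3) $Y\subseteq X\cup\{u\}$, where $f\in\Delta_2$, $u=f(u_1,\dots,u_a)$ and $u_1,\dots,u_a\in X$.

For $r\ge1$, the *$r$-dependent set* $D_r(t)$ is the union of all sets reachable from $\{t\}$ by moves through sets of at most $r$ elements. We put
$$d_r(n)=\max_{|t|\le n}|D_r(t)|.$$

The union $D(t)=\bigcup_rD_r(t)$ is the dependent set of [18]. The *polynomial dependency property* says that $|D(t)|$ is polynomially bounded in $|t|$. An effective background knowledge with this property is *regular*.

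**Definition 5.** $\mathscr B$ has the *local polynomial dependency property* if each $d_r$ is bounded by a polynomial, which may depend on $r$.

**Lemma 1.** *The set $D_r(t)$ is closed under subterms, and its members have size at most $|t|$. Hence $d_r(n)\le 2^{O(n)}$. If all functions in $\Delta_2$ are unary, then $D(t)=D_1(t)$.*

**Proof.** From any reachable set containing $u$, we can move to $\{u\}$ and then descend to any subterm of $u$. No move increases the maximum size. If the functions in $\Delta_2$ are unary, each new term comes from a single earlier term, so it suffices to hold one term at a time. □

**Example 1.** The background knowledge about `app`, `add`, `mod` and `subtract` considered in [18] is regular. So is the background knowledge $\mathscr B_0$ consisting of the single decreasing function $\mathtt{size}(t)=\underline{|t|-1}$. Its dependent sets contain only subterms of $t$ and numerals of size at most $|t|$.

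**Example 2.** Let $t=[\underline0,\dots,\underline{\nu-1}]$, a term of size $O(\nu^2)$. For each of the following effective functions, $D_1(t)$ contains all $2^\nu$ subsequences of $t$. Hence $d_1(n)\ge2^{\Omega(\sqrt n)}$.

- The increasing function `merge`, on sorted lists of numerals. Every subsequence can be merged with its complement to give $t$.
- The increasing function `insert`, which inserts a numeral into a sorted list. Solving it deletes an arbitrary element.
- The decreasing function `rot`, which moves the first element of a list to the end. In $\nu$ moves, each element in turn is either dropped or rotated.

The next example shows that the local property is strictly weaker than polynomial dependency.

**Example 3.** A *node* of width $\nu\ge2$ is a list $[u,v]$ of two bit strings of length $\nu$, where $v$ contains exactly one $1$. We identify it with a pair $(i,j)$, where $0\le i<2^\nu$ and $j\in\mathbb Z_\nu$. Let $\mathscr B$ have one decreasing function, defined on nodes of equal width with $i+1<2^\nu$ by
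$$\mathtt{up}\big((i,j),(i,j+1)\big)=(i+1,j).$$
If $t$ lists all the nodes $(0,j)$ of width $\nu$, then $|t|=O(\nu^2)$ and $|D(t)|\ge2^\nu$. So polynomial dependency fails.

Now fix $r$ and any $t$ with $|t|\le n$. Call a node *given* if it is a subterm of $t$. No proper subterm of a node is a node, so a node that is not given can be obtained only by `up`.

Consider a node $(i,j)\in D_r(t)$ with $i\ge r+1$ and width at least $r+2$. The nodes $(i-a,j+b)$ with $0\le b\le a\le r+1$ form a pyramid with $r+2$ levels. Suppose that none of them is given. Split each move into an addition followed by deletions. The moves that reach $(i,j)$ then pebble the apex with at most $r+1$ pebbles, where a node above the base is pebbled only when both its predecessors carry pebbles. This is impossible, since pebbling a pyramid with $h$ levels needs at least $h$ pebbles [8].

So the pyramid contains a given node. There are at most $n$ given nodes, and each lies in at most $(r+2)^2$ such pyramids. The nodes of size at most $n$ with $i\le r$ or with width at most $r+1$ number $O(n^2)$. Every member of $D_r(t)$ is a subterm of $t$ or of a node in $D_r(t)$. Hence $d_r(n)=O(n^3)$ for each fixed $r$.

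## 4. Hierarchical programs

We first recall the class of programs, and then bound what they can compute from above and from below.

**Definition 6** ([18]). A definite clause is *hierarchical* w.r.t. $\mathscr B$ if

(a) all arguments of defined symbols are constructor terms;

(b) symbols of $\Delta_1$ occur only in the head, and symbols of $\Delta_2$ only in the body;

(c) every argument of a body atom is a constructor term occurring in the head, or a symbol of $\Delta_2$ applied to such terms.

The *length* of a clause is the sum of the arities of all occurrences of predicate and defined symbols, a nullary occurrence counting as 1. The class $\mathtt{Hier}(\mathscr B,k,l,m)$ consists of the programs with at most $k$ hierarchical clauses, each of length at most $l$ and with at most $m$ variable occurrences in its head.

An *instance* of a clause is obtained by substituting terms for its variables and evaluating the defined symbols, provided that all the values exist. A program *derives* the atoms that have a proof tree built from instances of its clauses. Its concept consists of the derived atoms of $c$. The phrase "for all $k,l,m$" always includes all arities of $c$.

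The constructor terms in a clause may be arbitrarily large, so these classes are infinite. However, up to renaming, their programs take predicate symbols and variables from a finite stock that depends only on $k,l,m$. We fix this stock and call a program that uses it *normalized*.

The *footprint* of an instance is the set of values of all arguments of its predicate and defined symbols. It has at most $l$ elements.

**Lemma 2.** *If an instance of a hierarchical clause of length at most $l$ occurs in a proof tree of $A$ from such clauses, then its footprint is contained in $D_{l+1}(\langle A\rangle)$.*

**Proof.** We show, by induction down the tree, that the set of arguments of each atom is reachable from $\{\langle A\rangle\}$ through sets of at most $l+1$ elements. For the root, remove the arguments from the list one at a time.

Suppose that we hold the arguments of the head of an instance with footprint $F$. We add the other members of $F$, using one extra place to descend to subterms. The value of each $\Delta_1$-term is a subterm of a head argument. We descend to it and obtain its arguments by a move of type (2). By (c), each constructor term in the body is now a subterm of a term that we hold, and we obtain it by descending. Finally, moves of type (3) give the values of the $\Delta_2$-terms.

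Thus $F$ is reachable, and so is the set of arguments of each body atom. □

**Lemma 3.** *Fix $\mathscr B,k,l,m$. Let $|A|\le n$, where $n\ge2$, and put $b=n\,d_{l+1}(n)$. There is a set $U(A)$ of $b^{O(1)}$ hierarchical clauses, within the bounds $l,m$, that contains every clause used in a proof tree of $A$ from a normalized program of the class.*

*If $\mathscr B$ is effective, then $U(A)$ can be computed in time $b^{O(1)}$. Moreover, whether a program $P$ of the class derives $A$ can be decided in time polynomial in $b$ and the size of $P$.*

**Proof.** Let $D=D_{l+1}(\langle A\rangle)$. By Lemma 2, the head of a clause used in the proof tree is determined by

- its predicate symbol and the values of its arguments, which lie in $D$;
- the positions in these values at which $\Delta_1$-terms stand, their symbols, and the values of their arguments, which also lie in $D$;
- the positions and names of at most $m$ variable occurrences.

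The body is determined by at most $l$ symbols and $l$ positions in the head. These are $O(1)$ choices with $O(b)$ possibilities each. Let $U(A)$ consist of the admissible clauses that result.

For effective $\mathscr B$, compute $D$ by searching through the at most $(|D|+1)^{l+1}$ reachable sets. All solutions of $f(\bar x)=u$ with $f\in\Delta_1$ and $u\in D$ have their components in $D$, so they can be tabulated in time $b^{O(1)}$. This gives $U(A)$. It also gives all instances of $P$ with footprint in $D$, since their variables take values in $D$. Forward chaining on these instances decides whether $P$ derives $A$, by Lemma 2. □

The next lemma says that a program with the least possible number of clauses is almost determined by finitely many examples.

**Lemma 4.** *Fix $\mathscr B,l,m$. Let $E$ be a possibly infinite set of examples, and let $k$ be least such that some program in $\mathtt{Hier}(\mathscr B,k,l,m)$ is consistent with $E$. Then there is a finite $S_0\subseteq E$ with which only finitely many normalized programs of this class are consistent.*

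**Proof.** We build a tree of sets of clauses, with root $\emptyset$. A set with $k$ clauses is a leaf. A set $Q$ with fewer clauses misclassifies some example $A_Q$ of $E$, and we put this example into $S_0$. If it is negative, $Q$ is a leaf. If it is positive, the children of $Q$ are the sets $Q\cup\{C\}$ with $C\in U(A_Q)\setminus Q$. The tree is finite, and therefore so is $S_0$.

Let $P$ be a normalized program of the class that is consistent with $S_0$. Let $Q$ be a deepest member of the tree with $Q\subseteq P$, and suppose $|Q|<k$. The example $A_Q$ is not negative, because $P$ derives everything that $Q$ derives. So it is positive, and its proof from $P$ uses a clause of $U(A_Q)\setminus Q$. Then $P$ contains a child of $Q$, a contradiction. Hence $|Q|=k$, and $P=Q$ belongs to the tree. □

Hierarchical clauses have no local variables. We now show that local variables with suitable ranges can be simulated.

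**Definition 7.** A *guarded clause* has no defined symbols, and the arguments of its body atoms are variables. Each variable that is absent from the head is declared to range either over the subterms of $T$ or over $D_r(T)$, for some head variable $T$ and some fixed $r$.

**Lemma 5.** *Every program of guarded and hierarchical clauses can be converted into a hierarchical program that derives the same atoms of the original predicates. Defined symbols are introduced only for declarations of the second kind.*

**Proof.** Consider a clause with head $H$, head variables $\bar X$ and a variable $Y$ ranging over $D_r(T)$. Take new predicates $g,g',g''$ and new variables $\bar R=R_1,\dots,R_r$. Replace the clause by all clauses of the following forms:

$$
\begin{aligned}
H&\leftarrow g(\bar X,T,\dots,T)\\
g(\bar X,\bar R)&\leftarrow g(\bar X,\bar u)\\
g(\bar X,\bar R)&\leftarrow g'(\bar X,\bar R,R_i)\\
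g'(\bar X,\bar R,f(\bar V))&\leftarrow g(\bar X,\bar v)\qquad(f\in\Gamma\cup\Delta_1)\\
g(\bar X,\bar R)&\leftarrow g''(\bar X,R_i)\\
g''(\bar X,Y)&\leftarrow\text{the original body.}
\end{aligned}
$$

Here $\bar u$ is any $r$-tuple formed from the variables $\bar R$ and at most one term $f(R_{i_1},\dots,R_{i_a})$ with $f\in\Delta_2$. The tuple $\bar v$ is any $r$-tuple formed from $\bar R$ and $\bar V$.

The second, third and fourth forms perform exactly the moves between nonempty sets of at most $r$ terms. So $H$ follows exactly when the original body holds for some $Y\in D_r(T)$. The first five forms are hierarchical, and the last has one declared variable fewer. For a variable ranging over subterms, take $r=1$ and omit the defined symbols. Repeating the construction removes all declarations. □

**Lemma 6.** *Let $\Phi$ be a relation on terms that is decidable in polynomial time. There is a hierarchical program without defined symbols, with a predicate $\varphi$, such that for every numeral $N$,*
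$$\varphi(N,t_1,\dots,t_a)\text{ is derived}\iff |N|\ge\max(2,|t_1|,\dots,|t_a|)\text{ and }\Phi(t_1,\dots,t_a).$$

**Proof.** Call the subterms of $N$ *positions*. All local variables below range over positions. The facts $\mathtt{zero}(0)$, $\mathtt{succ}(I,\mathtt s(I))$ and $\mathtt{eq}(I,I)$ give the first position, the successor relation and the last position $N$. The order is the transitive closure of $\mathtt{succ}$.

Write a term $T$ in prefix notation, starting at position $I$. The predicate $\mathtt{span}(N,T,I,J)$ says that it ends at $J$. It is defined by the facts $\mathtt{span}(N,f,I,I)$ for constants $f$ and, for the other constructors, by
$$
\begin{aligned}
\mathtt{span}(N,f(T_1,\dots,T_h),J_0,J_h)\leftarrow{}&\mathtt{succ}(J_0,I_1),\mathtt{span}(N,T_1,I_1,J_1),\dots,\\
&\mathtt{succ}(J_{h-1},I_h),\mathtt{span}(N,T_h,I_h,J_h).
\end{aligned}
$$
The predicate $\mathtt{at}_g(N,T,I,J)$ says that position $J$ carries the symbol $g$. It is defined by the fact $\mathtt{at}_g(N,g(\bar T),I,I)$ and, for each constructor $f$ and each $i\le h$, by
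$$
\begin{aligned}
\mathtt{at}_g(N,f(T_1,\dots,T_h),J_0,J)\leftarrow{}&\mathtt{succ}(J_0,I_1),\mathtt{span}(N,T_1,I_1,J_1),\dots,\\
&\mathtt{succ}(J_{i-1},I_i),\mathtt{at}_g(N,T_i,I_i,J).
\end{aligned}
$$

Starting at position $0$, we can now test the size condition. We can also define the unary relations "position $J$ of $t_i$ carries $g$" and "$J$ lies beyond the end of $t_i$". For each $i$ these relations partition the positions, so their complements are definable too. They form an ordered finite structure that encodes $t_1,\dots,t_a$.

Every polynomial-time property of finite structures with a successor relation and first and last elements is definable by function-free Horn clauses over the input relations and their complements [22] (see also [1]). Take such clauses for $\Phi$, add $N,t_1,\dots,t_a$ as arguments of their predicates, and apply Lemma 5. □

We can now show that dependent sets serve as memory. Give each deterministic Turing machine a code $e$, which is a bit string. The inputs below contain the code of the machine that reads them, so a machine can refer to itself.

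**Theorem 1.** *For every $\mathscr B$ and $r$, there are a hierarchical program $\mathit{Run}$ with a predicate $\mathtt{run}$, a constant $K_0$, and triples of terms $w_n$ $(n\ge2)$ of size $O(n^2)$ with the following property.*

*Let $[e|x]$ and $y$ be terms of size at most $n$. Suppose that machine $e$ halts on input $(w_n,[e|x],y)$ within $\theta$ steps, where $(\theta+n)^{K_0}\le d_r(n)$. Then $\mathit{Run}$ derives $\mathtt{run}(w_n,[e|x],y)$ if and only if the machine accepts.*

**Proof.** Fix a one-tape universal machine $M_0$ which, on input $(w,[e|x],y)$, simulates machine $e$ on the same input. Its running time is bounded by a fixed polynomial in the simulated time and the input length. Let $c_0$ bits suffice to describe a tape cell, including the state if the head is on it. A halted configuration is regarded as repeating.

*Naming the cells.* Choose $t$ with $|t|\le n$ and $|D_r(t)|=d=d_r(n)$. Put
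$$p=\lfloor(\log d)/5\rfloor,\qquad q=2p+c_0.$$
If $p\le2c_0$, the claim is vacuous for large $K_0$. Otherwise $4^q<d$.

Encode the terms of size at most $n$ injectively as bit vectors of length $O(n)$, using padded prefix notation. Let $h$ be a uniformly random affine map over $\mathbb F_2$ from these vectors to $\{0,1\}^q$. Its values are uniform and pairwise independent. The number of members of $D_r(t)$ with a prescribed value therefore has mean $d/2^q$ and variance at most $d/2^q$. By Chebyshev's inequality, this number is zero with probability at most $2^q/d$. Hence
$$\Pr\big[h(D_r(t))\ne\{0,1\}^q\big]\le4^q/d<1.$$

Fix a map $h$ that sends $D_r(t)$ onto $\{0,1\}^q$. Since $q=O(n)$, it can be written, together with $n$ and $p$, as a term of size $O(n^2)$, which we also call $h$. Let $N$ be the numeral of size $\max(n,|h|)$, and put $w_n=(N,t,h)$.

*The program.* Run $M_0$ on a circular tape of $2^p$ cells. Read a string in $\{0,1\}^q$ as a statement $(i,j,a)$, meaning that at time $i$ cell $j$ has content $a$, where $0\le i,j<2^p$. Write $\bar W$ for the variables $N,T,H$. The following relations are decidable in polynomial time, where $h$ is the map written in $H$ and malformed arguments are rejected.

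- $\mathtt{init}(\bar W,X,Y,Z)$: $h(Z)=(0,j,a)$, and $a$ is the initial content of cell $j$ on input $(\bar W,X,Y)$.
- $\mathtt{step}(\bar W,Z,Z_1,Z_2,Z_3)$: $h(Z)=(i+1,j,a)$; the values of $h$ on $Z_1,Z_2,Z_3$ are $(i,j-1,a_1)$, $(i,j,a_2)$, $(i,j+1,a_3)$; and one step of $M_0$ turns the middle cell of $a_1a_2a_3$ into $a$.
- $\mathtt{final}(\bar W,Z)$: the cell content in $h(Z)$ includes the accepting state.

Define them by Lemma 6, using the numeral $N$. Add the following guarded clauses, whose local variables range over $D_r(T)$:
$$
\begin{aligned}
\mathtt{cell}(\bar W,X,Y,Z)\leftarrow{}&\mathtt{init}(\bar W,X,Y,Z)\\
\mathtt{cell}(\bar W,X,Y,Z)\leftarrow{}&\mathtt{step}(\bar W,Z,Z_1,Z_2,Z_3),\ \mathtt{cell}(\bar W,X,Y,Z_1),\\
&\mathtt{cell}(\bar W,X,Y,Z_2),\ \mathtt{cell}(\bar W,X,Y,Z_3)\\
\mathtt{run}(\bar W,X,Y)\leftarrow{}&\mathtt{cell}(\bar W,X,Y,Z),\ \mathtt{final}(\bar W,Z).
\end{aligned}
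$$
Lemma 5 converts the result into a hierarchical program $\mathit{Run}$, which does not depend on $n$ or $e$.

*Correctness.* For $z\in D_r(t)$, the atom $\mathtt{cell}(w_n,[e|x],y,z)$ is derived exactly when the statement $h(z)$ is true. This follows by induction on the time $i$. For the "if" direction we use that every statement has a name in $D_r(t)$.

The machine $M_0$ halts within $(\theta+n)^{O(1)}$ steps, while $2^p>d^{1/5}/2$. For large $K_0$, it therefore halts before time $2^p$ and without meeting its own work around the circle. So $\mathtt{run}$ reports its answer. □

**Remark 1.** The proof works for any $t$ with $|t|\le n$ and any $d\le|D_r(t)|$, with $d$ in place of $d_r(n)$. A random $h$ fails with probability $O(d^{-1/5})$. For the functions of Example 2, a suitable triple can thus be generated in randomized polynomial time.

## 5. Polynomial-time learnability

We begin with the upper bounds. They adapt the enumeration of [18, 21] to $r$-dependent sets, and use weighted majority voting [20] with candidates created as needed (cf. [2]).

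**Lemma 7.** *Let $\mathscr B$ be effective, and put $b(n)=n\,d_{l+1}(n)$ for $n\ge2$. Then $\mathtt{Hier}(\mathscr B,k,l,m)$ has a fitting algorithm running in time $b(n)^{O(1)}$. It also has a predictor that makes $O(\log b(n))$ mistakes and uses $b(n)^{O(1)}$ steps per atom.*

**Proof.** For fitting, let $U$ be the union of the sets $U(A)$ over the positive examples. If a normalized program $P$ is consistent with the sample, so is $P\cap U$. It therefore suffices to test all subsets of $U$ with at most $k$ clauses, using Lemma 3.

For prediction, let $\beta=b(n)^{O(1)}$ bound the sizes $|U(A)|$. Keep a collection of weighted programs, initially the empty program with weight 1, and predict by weighted majority. After a mistake on $A$, delete every program that was wrong. If $A$ is positive and a deleted program $Q$ has fewer than $k$ clauses, insert all programs $Q\cup\{C\}$ with $C\in U(A)\setminus Q$. Each receives the weight of $Q$ divided by $2\beta$.

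Each mistake multiplies the total weight by at most $3/4$. As in the proof of Lemma 4, the collection always contains a subset of the normalized target, and this subset has weight at least $(2\beta)^{-k}$. Hence there are $O(k\log 2\beta)$ mistakes. At most $(\beta+1)^k$ programs are ever created. □

For the lower bounds, say that a time bound $\tau$ *covers* $d_r$ if
$$d_r(n)\le\tau(Kn^2)^K$$
for some constant $K$ and all large $n$. We will use the following consequence of Theorem 1.

$(*)$ Suppose that $\tau$ does not cover $d_r$. If machine $e$ runs in time $\tau(O(n^2))^{O(1)}$ on a given family of inputs $(w_n,[e|x],y)$ with $|[e|x]|,|y|\le n$, then for infinitely many $n$ the predicate $\mathtt{run}$ gives its answer on all these inputs.

The next lemma is the main step.

**Lemma 8.** *For every $\mathscr B$ and $r$ there are $k,l,m$ such that the time bound of every fitting algorithm for $\mathtt{Hier}(\mathscr B,k,l,m)$ covers $d_r$.*

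**Proof.** Let $k_0$ be the number of clauses of $\mathit{Run}$ plus three, and put $\rho=k_0+1$.

*Step 1: a concept with many symmetries.* Give $c$ arity $4+2\rho$, and regard its last $2\rho$ arguments as $\rho$ pairs. With $\bar V=V_3,\dots,V_{2\rho}$, add to $\mathit{Run}$ the hierarchical clauses
$$
\begin{aligned}
c(\bar W,X,0,1,\bar V)&\leftarrow\mathtt{run}(\bar W,X,0)\\
c(\bar W,X,1,0,\bar V)&\leftarrow\mathtt{run}(\bar W,X,1)\\
c(\bar W,X,V_1,V_2,\bar V)&\leftarrow c(\bar W,X,\bar V,V_1,V_2).
\end{aligned}
$$
The resulting program has $k_0$ clauses. Choose $l,m$ so that it lies in $\mathtt{Hier}(\mathscr B,k_0,l,m)$, and let $L$ be its concept.

For a triple $w$, a term $x$ and a bit $a$, let $A_i(w,x,a)$ be the atom $c(w,x,\dots)$ whose $i$th pair is $(a,1-a)$ and whose other pairs are $(0,0)$. The last clause rotates the pairs, so
$$A_i(w,x,a)\in L\iff\mathtt{run}(w,x,a).$$

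*Step 2: two targets with no clause to spare.* Let $E_j$ consist of all atoms $A_i(w,x,a)$ with $i\le j$, labelled according to $L$. Let $\kappa_j$ be the least number of clauses in a hierarchical program, within the bounds $l,m$, that is consistent with $E_j$. Then
$$0=\kappa_0\le\kappa_1\le\dots\le\kappa_\rho\le k_0<\rho.$$
Hence $\kappa_{j-1}=\kappa_j$ for some $j\ge1$. Call this common value $k$.

Choose $P_0\in\mathtt{Hier}(\mathscr B,k,l,m)$ consistent with $E_j$. Obtain $P_1$ from $P_0$ by exchanging the two arguments of the $j$th pair in every occurrence of $c$, in heads and in bodies. Then $P_1$ is in the same class, and its concept is the image of the concept of $P_0$ under this exchange.

The exchange fixes every atom of $E_{j-1}$, and it interchanges $A_j(w,x,0)$ with $A_j(w,x,1)$. So both programs are consistent with $E_{j-1}$, and for $a=0,1$,
$$P_a\text{ derives }A_j(w,x,0)\iff\mathtt{run}(w,x,a).\tag{1}$$

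Since $k=\kappa_{j-1}$, Lemma 4 applies to $E_{j-1}$. It gives a fixed sample $S_0\subseteq E_{j-1}$ such that the set $\mathscr F$ of normalized programs of the class consistent with $S_0$ is finite. Choose $\mu$ with $2^\mu>|\mathscr F|$.

*Step 3: diagonalization.* Suppose that the class has a fitting algorithm whose time bound $\tau$ does not cover $d_r$. We may assume that its outputs are normalized afterwards, which takes polynomial time.

For a triple $w$, a code $e$ and $y\in\{0,1\}^\mu$, let $S_y$ be the sample $S_0$ followed by the atoms
$$A_j(w,[e|\underline1],0),\ \dots,\ A_j(w,[e|\underline\mu],0)$$
with labels $y_1,\dots,y_\mu$. Consider the machine that does the following on input $(w,[e|\underline i],a)$, where $1\le i\le\mu$.

1. Run the fitting algorithm on each $S_y$, for the number of steps allowed by $\tau$.
2. If some run fails to produce a member of $\mathscr F$, let both $y^0$ and $y^1$ be the first $y$ for which this happens.
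3. Otherwise, let $(y^0,y^1)$ be the first pair of distinct strings for which the outputs are equal. Such a pair exists because $2^\mu>|\mathscr F|$.
4. Accept if and only if $y^a_i=1$.

The objects $S_0,\mathscr F,j,\mu$ are finite and are built into the machine. The strings $y^0,y^1$ depend only on $w$ and $e$.

Let $e$ be the code of this machine, and take $w=w_n$. The samples have size $O(n^2)$, so the machine runs in time $\tau(O(n^2))^{O(1)}$. By $(*)$, there is an $n$ for which
$$\mathtt{run}(w_n,[e|\underline i],a)\iff y_i^a=1\qquad(1\le i\le\mu,\ a=0,1).$$
By (1), the sample $S_{y^0}$ is consistent with $P_0$, and $S_{y^1}$ is consistent with $P_1$.

The fitting algorithm must therefore succeed on both samples. Its outputs are consistent with $S_0$, so they belong to $\mathscr F$. This excludes case 2. In case 3, one program is consistent with both samples. But $y^0\ne y^1$, so the samples give opposite labels to some atom. This is a contradiction. □

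**Lemma 9.** *For every $\mathscr B$ and $r$ there is a class $\mathtt{Hier}(\mathscr B,k,l,m)$ for each of the following statements.*

(a) *The class has a concept such that the time bound of every algorithm deciding it covers $d_r$.*

(b) *The time bound of every predictor for the class covers $d_r$.*

(c) *The dimension of the class at $O(n^2)$ is at least $\frac25\log d_r(n)-O(1)$.*

**Proof.** For (a) and (b), take a class containing $\mathit{Run}$, with $\mathtt{run}$ as the target predicate. Suppose that the time bound $\tau$ does not cover $d_r$.

(a) On input $(w,[e|0],0)$, let a machine run the decision algorithm on $\mathtt{run}(w,[e|0],0)$ and give the opposite answer. Taking $e$ to be its code contradicts $(*)$.

(b) Put $n'=3|\langle w\rangle|$, where $\langle w\rangle$ is the list of the three terms of $w$. Let $B_i=\mathtt{run}(w,[e|i],0)$, where $i$ is written as a bit string. On input $(w,[e|i],0)$, a machine starts the predictor with size bound $n'$ and presents $B_1,\dots,B_i$. It labels each atom opposite to the guess, and accepts if the last label is positive. If the predictor exceeds $\tau(n')$ steps on some atom, the machine rejects.

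Let $e$ be the code of this machine, and let $w=w_n$. For $i\le\tau(n')+1$, it runs in time $\tau(O(n^2))^{O(1)}$. Choose a large $n$ with $d_r(n)>\tau(Kn^2)^K$, where $K$ is a large constant. Since $\log d_r(n)=O(n)$, we then have $|[e|i]|\le n$ and $|B_i|\le n'$ for all these $i$, and Theorem 1 applies.

By induction on $i$, the labels supplied are the true labels of the $B_i$, and so the predictor never exceeds its time. It therefore makes $\tau(n')+1$ mistakes, a contradiction.

(c) Take $w_n=(N,t,h)$ and $q$ from the proof of Theorem 1; we may assume $p>2c_0$. By Lemma 6, define $\mathtt{bit}(\bar W,\underline i,Z)$ to mean that bit $i$ of $h(Z)$ is 1. For $z\in D_r(t)$, add the clauses
$$\mathtt{key}(z)\leftarrow\qquad\qquad c(\bar W,I)\leftarrow\mathtt{key}(Z),\ \mathtt{bit}(\bar W,I,Z),$$
where $Z$ ranges over $D_r(T)$. After Lemma 5, these programs all lie in one class, independent of $n$ and $z$. They label the atoms $c(w_n,\underline i)$, $1\le i\le q$, by the bits of $h(z)$. As $h$ is onto, all $2^q$ labellings occur. □

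We are now ready for the main result.

**Theorem 2.** *For an effective background knowledge $\mathscr B$, the following are equivalent.*

(1) *$\mathscr B$ has the local polynomial dependency property.*

(2) *For all $k,l,m$, the class $\mathtt{Hier}(\mathscr B,k,l,m)$ has a polynomial-time fitting algorithm.*

(3) *For all $k,l,m$, the class has a predictor with a polynomial time bound.*

(4) *For all $k,l,m$, the class has dimension $O(\log n)$.*

(5) *Every concept defined by a hierarchical program w.r.t. $\mathscr B$ is decidable in polynomial time.*

(6) *Every such concept is defined by a hierarchical program w.r.t. $\mathscr B_0=\{\mathtt{size}\}$.*

*Each of (2)–(6) implies (1) even if $\mathscr B$ is not effective.*

**Proof.** By Lemmas 3 and 7, condition (1) implies (2)–(5). A polynomial covers $d_r$ only if $d_r$ is polynomially bounded. Hence (2) implies (1) by Lemma 8, and each of (3)–(5) implies (1) by Lemma 9. These two lemmas do not use effectiveness.

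Since $\mathscr B_0$ is regular, (6) implies (5) by Lemma 3. Conversely, let a concept be decidable in polynomial time, and take the predicate $\varphi$ of Lemma 6 for it. The clauses
$$c(X_1,\dots,X_a)\leftarrow\varphi(\mathtt{size}(X_i),X_1,\dots,X_a)\qquad(1\le i\le a)$$
derive exactly those members of the concept that have an argument of size at least 2. The finitely many other members are added as facts. □

By Lemma 1, the condition of [18] is the exact one in the following case.

**Corollary 1.** *Suppose that $\mathscr B$ is effective and all its decreasing functions are unary. Then $\mathtt{Hier}(\mathscr B,k,l,m)$ has a polynomial-time fitting algorithm for all $k,l,m$ if and only if $\mathscr B$ is regular.*

**Example 4.** Let $\mathscr B$ contain any one of `merge`, `insert` and `rot`. By Example 2, $d_1(n)\ge2^{\Omega(\sqrt n)}$, so a time bound of order $2^{n^{1/5}}$ does not cover $d_1$. Thus some class $\mathtt{Hier}(\mathscr B,k,l,m)$ has no fitting algorithm even with this time bound. The hard samples in Lemma 8 have only a constant number of examples.

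The relation `merge` is itself learnable without background knowledge [18, Example 12]. So a single step of incremental learning can lead from learnable classes to provably unlearnable ones.

**Example 5.** The background knowledge of Example 3 is not regular, but all its classes have polynomial-time fitting algorithms.

**Example 6.** For a Turing machine $M$, restrict `rot` to the lists $u$ such that $M$ halts on the empty input within $|u|$ steps. This function is effective. If $M$ never halts, dependent sets contain only subterms. If $M$ halts, the argument of Example 2 applies to the subsequences that keep one fixed large element. By Theorem 2, it is undecidable whether an effective background knowledge allows polynomial-time learning.

We finally turn to randomized learners. Here E and EXP denote deterministic time $2^{O(a)}$ and $2^{a^{O(1)}}$ on inputs of length $a$.

**Theorem 3.** (a) *Suppose that, for some $\gamma>0$, a language in E needs circuits of size $2^{\gamma a}$ for all large $a$. Then, for effective $\mathscr B$, the conditions of Theorem 2 are equivalent to PAC-learnability of all the classes $\mathtt{Hier}(\mathscr B,k,l,m)$.*

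(b) *All the classes $\mathtt{Hier}(\{\mathtt{merge}\},k,l,m)$ are PAC-learnable if and only if* BPP = EXP.

**Proof.** (a) Conditions (2) and (4), with Lemma 3, give PAC-learnability by [3].

For the converse we use the following consequence of the hypothesis [13]. There are $G\in\mathrm E$ and $\gamma'>0$ such that, for all large $a$, no circuit of size $2^{\gamma'a}$ agrees with $G$ on two thirds of the strings of length $a$.

Suppose that $d_r$ is not polynomially bounded, and that a class containing $\mathit{Run}$ is PAC-learnable. Let machine $e$ decide whether $x\in G$. Apply the learner, with $\varepsilon=\delta=1/4$, to the uniform distribution on the atoms $\mathtt{run}(w_n,[e|x],0)$ with $x\in\{0,1\}^a$. When these atoms have size $O(n^2)$, its output gives a circuit in $x$ of size at most $n^K$, where $K$ is a constant independent of $a$.

Take $a=\lceil(K/\gamma')\log n\rceil$. Machine $e$ then runs in time $n^{O(1)}$. So for infinitely many $n$, Theorem 1 shows that the atoms are labelled by $G$. A successful run of the learner gives a circuit of size at most $2^{\gamma'a}$ that agrees with $G$ on three quarters of the strings, a contradiction.

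(b) Suppose BPP = EXP. Given a sample $S$ and an atom $A$, we can decide in exponential time whether the program that Lemma 7 fits to $S$ derives $A$. So this problem is in BPP. Reduce the error and fix the random bits. With high probability we obtain a circuit that agrees with the fitted program on all atoms of size at most $n$. The dimension is $O(n)$ by Lemmas 1 and 7, so [3] gives PAC-learnability.

Conversely, suppose that all the classes are PAC-learnable. By Theorem 1 and Example 2, membership of a string $x$ of length $a$ in any fixed language of EXP is expressed by an atom $\mathtt{run}(w,[e|x],0)$ of polynomial size. Here $w$ depends only on $a$, and can be generated at random by Remark 1.

Every concept in a PAC-learnable class has polynomial-size circuits [24]. Hence EXP ⊆ P/poly, which implies EXP = PSPACE by Meyer's theorem [15].

We finish with the argument of [14]. By [28], there is a PSPACE-complete language that is downward self-reducible and self-correctable. The latter means that it can be decided with high probability on every input of length $a$, in polynomial time, from any oracle that errs on at most a suitable inverse-polynomial fraction of the inputs of that length.

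Build circuits for this language one length at a time. The circuits for shorter lengths label random strings of length $a$. The learner turns these examples into an approximate circuit. Self-correction, with reduced error and fixed random bits, makes it exact with high probability. Its size does not depend on the earlier circuits, so the whole construction takes polynomial time. Hence PSPACE ⊆ BPP. □

**Remark 2.** The difficulty with `merge` persists for targets that are easy to evaluate. In the program of Lemma 9(c), replace `bit` by the relation $F_{h(Z)}(I)=1$, where $F$ is a pseudorandom function family [12] with keys and inputs of length $q=\Omega(\sqrt n)$. On the atoms $c(w_n,x)$, the targets are then exactly the functions of this family, and all of them have polynomial-size circuits. If $F$ is secure against polynomial-size circuits, they are not PAC-learnable, since a learner would distinguish them from random functions [29].

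## 6. Comparison with related works

Our results complete those of [18] in three respects.

(i) Regularity is shown there to be sufficient. Theorem 2 gives a condition that is both sufficient and necessary, and Examples 3 and 5 show that the two conditions differ.

(ii) The case of `merge` is described there as lying outside the scope of the method. Example 4 shows that it lies outside the scope of every polynomial-time fitting algorithm.

(iii) The framework allows any number of learning stages. By Theorem 2, as long as the accumulated background knowledge remains learnable, all definable concepts are decidable in polynomial time. Two stages already suffice to define all such concepts, since the graph of `size` is definable from `span` without background knowledge. Further stages can reduce the parameters $k,l,m$ needed for a concept, but they cannot add concepts without destroying learnability.

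### 6.1. Generalized-hereditary programs

The generalized-hereditary programs of [17] have only increasing background functions, so Corollary 1 applies to them. With no background functions at all, we have the hereditary programs of [21], and $d_r(n)\le n$. Our lower bounds use the full syntax of hierarchical clauses. We do not claim them for the smaller class of innermost simple programs [30].

### 6.2. Determinate programs

Džeroski et al. [9] and Cohen [6] give learning algorithms for restricted determinate programs. Cohen [7] and Frazier and Page [10] show that various relaxations of the syntax are hard under cryptographic or similar assumptions. In those results the syntax varies. In ours it is kept fixed, and the classification is over the background knowledge.

In this respect, the closest result is the dichotomy of Chen and Valeriote [5] for conjunctive queries over a fixed finite structure. Their queries are not recursive, and the negative half of their dichotomy rests on cryptographic assumptions. Theorem 2 treats recursive programs over infinite structures, and its negative half is unconditional.

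## 7. Concluding remarks

We have characterized the effective background knowledge under which hierarchical programs are learnable in polynomial time. The growth of the $r$-dependent sets controls the time needed for fitting, prediction and evaluation, and its logarithm controls the dimension. Whenever exhaustive search over the relevant clauses fails to be polynomial for some choice of parameters, every deterministic method fails for some choice of parameters.

The lower bounds concern whole classes of programs. Their parameters are large constants, and the value of $k$ in Lemma 8 is obtained nonconstructively. They do not prevent a learner from finding the three-clause merge-sort program in a smaller hypothesis space. It would be useful to know the least parameters at which `merge` becomes hard. In view of Example 6, it would also be useful to have syntactic criteria that guarantee local polynomial dependency for natural families of rewrite systems.
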